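# Low-rank optimization with Hankel constraints of bounded aspect ratio: the convex envelope up to a constant factor in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximation under a block Hankel or block Toeplitz constraint is considered. Grussler, Rantzer and Giselsson determined the convex envelope of the squared Frobenius distance under a rank constraint. All other constraints are added after this convexification, which may cause a duality gap.

We show that their formula also determines the envelope of the fully constrained problem, up to a change of the rank. Their relaxation for rank $r$ lies pointwise between the true envelopes for the ranks $r$ and $10^6\alpha^4r+4\ell$. Here the integer $\alpha$ bounds the aspect ratio, counted in blocks, and an arbitrary closed convex constraint on $\ell$ linear functionals may be present. The bound is independent of the data, the matrix size and the block size.

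For the structural constraint alone, a version with a constant loss in the value holds in every unitarily invariant norm. In the spectral norm, for fixed $\alpha$, the loss is $1+\varepsilon$ at rank $O(r/\varepsilon)$. Examples show that the order $r+\ell$ is optimal, and that the relative duality gap is unbounded if the rank is not increased.

**Key words.** Low-rank approximation, convex envelope, Hankel matrix, duality gap, $r*$ norm

## 1. Introduction

The rank of a block Hankel matrix measures the order of a linear system. Model reduction and system identification therefore ask for approximations that have both low rank and Hankel structure. A truncated singular value decomposition (SVD) generally provides only the first property.

Let $f_r$ be half the squared Frobenius distance to a data matrix, restricted to matrices of rank at most $r$. Let a convex function $g$ describe the remaining requirements. The main theorem of Grussler, Rantzer and Giselsson [12] gives the convex envelope $f_r^{**}$ in closed form (see also [2]), and leads to the relaxation $f_r^{**}+g$. An exact convexification would require $(f_r+g)^{**}$. In [12] the two are shown to have the same minimum if a dual solution has a gap after its $r$-th singular value. Otherwise the rank of the relaxed solution is bounded through the multiplicity of that singular value, which is not known in advance.

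Later work extends the envelope to other spectral costs [6, 11] and constructs lifted relaxations [7, 9]. The one in [7] is exact for small noise. The closest a priori result is due to Li and Xie [16]. With $c$ linear constraints, their convexified problem has a solution whose rank exceeds $r$ by at most $\sqrt{2c+9/4}-3/2$. An $n\times n$ Hankel structure consists of $(n-1)^2$ equations, so this bound is void for $n\ge4$.

A second line of work compares structured approximations with the SVD. For positive semidefinite Toeplitz matrices, [14] attains $1+\varepsilon$ times the rank-$r$ SVD error, plus $\delta$ times the norm of the data. The rank needed is $r\log(1/\delta)/\varepsilon$, up to polylogarithmic factors. Positive semidefinite Hankel matrices are treated in [15].

In this work the constraint is moved inside the envelope. For block Hankel structure with aspect ratio at most $\alpha$, together with a convex condition on $\ell$ linear functionals, we prove
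$$(f_k+g)^{**}\le f_r^{**}+g\le(f_r+g)^{**},\qquad k=10^6\alpha^4r+4\ell .$$
No positivity or singular value gap is assumed, and nothing is lost in the cost. In particular, the relaxed optimal value is matched by a feasible matrix of rank at most $k$. The analogous statement for the SVD error is false (Subsection 4.3).

Section 2 collects notation and two properties of Hankel matrices. The envelope theorem and its extension to other norms are derived in Section 3. Section 4 contains examples and Section 5 a discussion. The two properties are proven in the appendix.

## 2. Background

We consider real matrices with $n\times m$ blocks of size $p\times q$, with blocks indexed from zero. Throughout, $n\le m\le\alpha n$ with $\alpha\in\mathbb N$. The case $n>m$ follows by transposition. The block Hankel matrices form the subspace
$$\mathcal H:=\{X:\ X_{ij}=h_{i+j}\text{ for some }h_0,\dots,h_{n+m-2}\in\mathbb R^{p\times q}\},$$
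and $(h_k)$ is called the symbol of $X$. Reversing the block columns preserves singular values, so all results also hold for block Toeplitz matrices.

The singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros. We write
$$\|X\|_r^2:=\sum_{i\le r}\sigma_i^2(X),\qquad \|X\|_{(r)}:=\sum_{i\le r}\sigma_i(X),\qquad \tau_r(X):=\sum_{i>r}\sigma_i(X).$$
The dual norm of $\|\cdot\|_r$ is $\|\cdot\|_{r*}$. As in [12], $\|\cdot\|_1$ is thus the spectral norm and $\|\cdot\|_{1*}$ the nuclear norm. The indicator function of a set $\mathcal C$ is $\chi_{\mathcal C}$. All random matrices take finitely many values. Standard singular value inequalities [13] are used freely, in particular
$$\sigma_{i+j}(X+Y)\le\sigma_i(X)\quad\text{if }\operatorname{rank}(Y)\le j.\tag{1}$$

**Lemma 1.** *For $1\le r\le\min\{np,mq\}$ and $\tau:=\tau_r(X)$,*
$$\tau^2/r\ \le\ \|X\|_{r*}^2-\|X\|_F^2\ \le\ 2\sigma_r(X)\tau+\tau^2 .$$

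*Proof.* Write $\sigma_i=\sigma_i(X)$. Let $D$ have the singular vectors of $X$ and the singular values $\sigma_{\min\{i,r\}}+\tau/r$. Then
$$\|X\|_{r*}^2\ge2\langle D,X\rangle-\|D\|_r^2=\sum_{i\le r}\sigma_i^2+2\sigma_r\tau+\tau^2/r\ge\|X\|_F^2+\tau^2/r .$$
For arbitrary $D$, von Neumann's trace inequality gives $\langle D,X\rangle\le\sum_{i<r}\sigma_i(D)\sigma_i+\sigma_r(D)(\sigma_r+\tau)$. The upper bound follows by Cauchy–Schwarz. ∎

### 2.1. Statements

For an arbitrary data matrix $N\in\mathbb R^{np\times mq}$, let
$$f_r(M):=\tfrac12\|N-M\|_F^2+\chi_{\operatorname{rank}(M)\le r}(M).$$

**Problem 1.** Minimize $f_r+g$, where
$$g(M)=\chi_{\mathcal H}(M)+\psi(L(M)).\tag{2}$$
Here $L$ is a linear map into $\mathbb R^\ell$ with $\ell\ge0$, the function $\psi:\mathbb R^\ell\to\mathbb R\cup\{\infty\}$ is closed and convex, and $g\not\equiv\infty$.

The second term in (2) can prescribe or bound, for instance, some Markov parameters. Our starting point is the following result.

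**Proposition 1** ([12, Theorem 1]). *For $1\le r\le\min\{np,mq\}$,*
$$f_r^{**}(M)=\tfrac12\|M\|_{r*}^2-\langle N,M\rangle+\tfrac12\|N\|_F^2 .$$

### 2.2. Hankel matrices

Only two properties of $\mathcal H$ enter the proofs in Section 3. Both have classical counterparts for infinite Hankel operators. We need finite versions whose constants do not depend on the block size, and prove them in Appendix A.

The first is a substitute for the Adamyan–Arov–Krein theorem [1].

**Lemma 2.** *For $X\in\mathcal H$ and an integer $j\ge0$ there is $X_0\in\mathcal H$ with*
$$\operatorname{rank}(X_0)\le8\alpha j,\qquad\|X-X_0\|_1\le15\sqrt\alpha\,\sigma_{j+1}(X).$$

The second corresponds to the atomic decomposition of Peller and of Coifman and Rochberg [8, 17]. See [19] for Hankel operators on an interval and [20] for an application to system identification. Let
$$\mathcal A:=\{A\in\mathcal H:\ \operatorname{rank}(A)\le2,\ \|A\|_F\le1\},$$
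and let $\|\cdot\|_{\mathcal A}$ be the gauge of the compact symmetric set $\operatorname{conv}(\mathcal A)$.

**Lemma 3.** *Every $X\in\mathcal H$ satisfies $\|X\|_{\mathcal A}\le28\sqrt\alpha\,\|X\|_{1*}$.*

## 3. The constrained envelope

We now state the main result.

**Theorem 1.** *Let $g$ be as in (2), let $1\le r\le\min\{np,mq\}$ and let $k\ge10^6\alpha^4r+4\ell$. Then for all $N$ and $X$,*
$$(f_k+g)^{**}(X)\ \le\ \tfrac12\|X\|_{r*}^2-\langle N,X\rangle+\tfrac12\|N\|_F^2+g(X)\ \le\ (f_r+g)^{**}(X).\tag{3}$$

A function and its convex envelope have the same infimum, and the functions involved are closed and coercive. Hence the lower bound of [12] gains a matching upper bound.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\min\,(f_k+g)\ \le\ \min\,(f_r^{**}+g)\ \le\ \inf\,(f_r+g).$$

The quantity $\|X\|_{r*}^2-\|X\|_F^2$ is the least variance of a random matrix with rank at most $r$ and mean $X$. Such unbiased approximations are studied in [5]. Our task is to stay within this variance while using only feasible matrices. We first split off a part of $X$ that is kept fixed. Set $a:=16\alpha^{3/2}$.

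**Lemma 4.** *For $X\in\mathcal H$ and $r\ge1$ there are $X_0,X_1\in\mathcal H$ with $X=X_0+X_1$ and*
$$\operatorname{rank}(X_0)\le8\cdot10^4\alpha r,\qquad\|X_1\|_1\le a\,\tau_r(X)/r,\qquad\|X_1\|_{1*}\le a\,\tau_r(X).$$

*Proof.* Let $\tau=\tau_r(X)$. Since $\sum_{r\le j<10^4r}1/j\ge\ln10^4>9$, some $j$ in this range satisfies $j\sigma_{j+1}(X)\le\tau/9$. Apply Lemma 2 with this $j$. The first two claims follow. By (1), $\sigma_{8\alpha j+i}(X_1)\le\sigma_i(X)$, and thus
$$\|X_1\|_{1*}\le(8\alpha+1)j\,\|X_1\|_1+\tau_j(X)\le15\alpha^{3/2}\tau+\tau.\qquad∎$$

The remainder is rounded at random. The next lemma is Maurey's sampling argument [18], with independent sampling replaced by a walk that preserves linear constraints, as in [4, 10].

**Lemma 5.** *Let $X\in\mathcal H$, let $\nu\ge1$ be an integer, and let $L$ be a linear map into $\mathbb R^\ell$. There is a random $Y\in\mathcal H$ with*
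$$\mathbb EY=X,\qquad\mathbb E\|Y-X\|_F^2\le2\|X\|_{\mathcal A}^2/\nu,$$
*such that every outcome satisfies $L(Y)=L(X)$ and $\operatorname{rank}(Y)\le2\nu+4\ell$.*

*Proof.* Assume $\beta:=\|X\|_{\mathcal A}>0$. Repeating atoms if necessary, write $X=\Phi(x^0)$, where
$$\Phi(x):=\frac\beta\nu\sum_ix_iA_i,\qquad A_i\in\mathcal A,\qquad 0\le x_i^0\le1,\qquad\sum_ix_i^0=\nu .$$
Start at $x=x^0$. As long as $F:=\{i:0<x_i<1\}$ has at least $2\ell+2$ elements, perform the following step.

The vectors $v\in\mathbb R^F$ with $\sum v_i=0$ and $L(\sum v_iA_i)=0$ form a space of dimension at least $|F|/2$. The Gram matrix of $(A_i)_{i\in F}$ has trace at most $|F|$. Hence this space contains a unit vector $v$ with $\|\sum v_iA_i\|_F^2\le2$. The line $x+\mathbb Rv$ meets the unit cube in a segment. Move to one of its two endpoints, with probabilities chosen so that the increment has mean zero.

Each step decreases $|F|$, so the process stops. Put $Y:=\Phi(x)$ for the final $x$. Then $\mathbb EY=X$, $L(Y)=L(X)$ and $\sum x_i=\nu$. By the orthogonality of martingale increments,
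$$\mathbb E\|Y-X\|_F^2\le\frac{2\beta^2}{\nu^2}\,\mathbb E\sum_i(x_i-x_i^0)^2\le\frac{2\beta^2}{\nu^2}\,\mathbb E\sum_ix_i^2\le\frac{2\beta^2}\nu .$$
At most $2\ell+1$ coordinates are fractional. If there is one, then at most $\nu-1$ coordinates equal $1$. Thus $x$ has at most $\nu+2\ell$ non-zero entries. ∎

*Proof of Theorem 1.* By Proposition 1, the middle term of (3) is $f_r^{**}+g$. This is a closed convex minorant of $f_r+g$, which gives the right inequality.

For the left inequality, let $g(X)<\infty$ and $\tau:=\tau_r(X)$. Split $X=X_0+X_1$ by Lemma 4. Lemma 3 gives $\|X_1\|_{\mathcal A}\le448\alpha^2\tau$. Apply Lemma 5 to $X_1$ with $\nu=2\cdot448^2\alpha^4r$, and set $M:=X_0+Y$. Then $\mathbb EM=X$ and $g(M)=g(X)$, while
$$\operatorname{rank}(M)\le80000\,\alpha r+802816\,\alpha^4r+4\ell\le k .$$
Moreover, by Lemma 1,
$$\mathbb E\|M\|_F^2=\|X\|_F^2+\mathbb E\|Y-X_1\|_F^2\le\|X\|_F^2+\tau^2/r\le\|X\|_{r*}^2.\tag{4}$$
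Jensen's inequality now yields
$$(f_k+g)^{**}(X)\le\mathbb E[f_k(M)+g(M)]=\tfrac12\mathbb E\|M\|_F^2-\langle N,X\rangle+\tfrac12\|N\|_F^2+g(X),$$
and (4) completes the proof. ∎

### 3.1. Geometric interpretation

Let $E_r:=\{M:\|M\|_F\le1,\ \operatorname{rank}(M)\le r\}$. The unit ball of $\|\cdot\|_{r*}$ is $\operatorname{conv}(E_r)$ [12]. If $X\in\mathcal H$ lies in this ball, then (4) gives $\mathbb E\|M\|_F\le1$. Therefore, with $k=10^6\alpha^4r$,
$$\operatorname{conv}(E_r\cap\mathcal H)\ \subset\ \operatorname{conv}(E_r)\cap\mathcal H\ \subset\ \operatorname{conv}(E_k\cap\mathcal H).$$
So taking the convex hull and intersecting with $\mathcal H$ commute up to a factor in the rank, without any dilation.

A similar inclusion holds for the spectral norm. Here the variance bound of Lemma 5 is not enough, because the error may have a few large singular values. We remove these and show that the resulting bias is small.

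**Proposition 2.** *There is $C_1=C_1(\alpha)\ge1$ such that for all integers $s\ge1$, the set*
$$B_s:=\{X\in\mathcal H:\ \|X\|_1\le1,\ \|X\|_{1*}\le s\}$$
*is contained in the convex hull of $S:=\{M\in\mathcal H:\|M\|_1\le3,\ \operatorname{rank}(M)\le C_1s\}$.*

*Proof.* In this proof, the constants in $O(s)$ depend only on $\alpha$. Let $X\in B_s$ and $\delta:=1/(2a)$. Lemma 4 with $r=\lceil2a^2\rceil s$ gives $X=X_0+X_1$ with
$$\operatorname{rank}(X_0)=O(s),\qquad\|X_1\|_1\le\delta,\qquad\|X_1\|_{1*}\le as .$$
Apply Lemmas 3 and 5 to $X_1$, with $\ell=0$ and $\nu=\lceil16\cdot28^2\alpha a^5\rceil s$. We obtain a random $Y\in\mathcal H$ of rank $O(s)$ such that $\Delta:=Y-X_1$ satisfies
$$\mathbb E\Delta=0,\qquad\mathbb E\|\Delta\|_F^2\le s/(8a^3).$$

For each outcome, let $j$ be the number of singular values of $\Delta$ above $\delta$. Then $j\le\|\Delta\|_F^2/\delta^2$, and $j\le\operatorname{rank}(Y)$ by (1). Lemma 2 gives $R\in\mathcal H$ of rank $\rho\le aj$ with $\|\Delta-R\|_1\le a\delta=\frac12$. Hence
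$$\|R\|_{1*}=\|R\|_{(\rho)}\le\sqrt\rho\,\|\Delta\|_F+\rho a\delta\le\frac{\sqrt a+a^2}\delta\|\Delta\|_F^2\le4a^3\|\Delta\|_F^2 .$$
It follows that $\|\mathbb ER\|_{1*}\le s/2$. Also $\|\mathbb ER\|_1=\|\mathbb E(R-\Delta)\|_1\le\frac12$. Thus $\mathbb ER\in\frac12B_s$.

The matrix $M:=X_0+Y-R=X+\Delta-R$ has rank $O(s)$ and $\|M\|_1\le\frac32$. Since $X=\mathbb EM+\mathbb ER$, a suitable $C_1$ gives
$$B_s\subset\tfrac12\operatorname{conv}(S)+\tfrac12B_s .$$
Both $B_s$ and $\operatorname{conv}(S)$ are compact and convex. Comparing support functions proves the claim. ∎

### 3.2. Other unitarily invariant norms

Let $\|\cdot\|$ be any unitarily invariant norm. Let $\varphi(s)$ be its value on a matrix with $s$ singular values equal to one and the rest zero, and put
$$d_r(M):=\|N-M\|+\chi_{\operatorname{rank}(M)\le r}(M).$$
For $N=0$, the envelope $d_r^{**}$ is the low-rank inducing norm of [11]. The next result holds for every $N$ and needs no formula for $d_r^{**}$.

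**Theorem 2.** *There is $C=C(\alpha)$ with the following property. For every unitarily invariant norm, every $N$, all integers $1\le r\le s\le\min\{np,mq\}$ and $k\ge Cs$, and all $X\in\mathcal H$,*
$$\Big(1+C\,\frac{r\,\varphi(s)}{s\,\varphi(r)}\Big)^{-1}(d_k+\chi_{\mathcal H})^{**}(X)\ \le\ d_r^{**}(X)\ \le\ (d_r+\chi_{\mathcal H})^{**}(X).$$

With $s=r$, the loss is at most $1+C$ in every norm. For the Schatten norm of exponent $t$ it is $1+C(r/s)^{1-1/t}$. In the spectral norm, with $\alpha$ fixed and $0<\varepsilon\le1$, rank $O(r/\varepsilon)$ therefore gives the factor $1+\varepsilon$.

*Proof.* The right inequality is immediate. By Ky Fan's dominance theorem, every matrix $W$ satisfies
$$\frac{\varphi(r)}r\|W\|_{(r)}\ \le\ \|W\|\ \le\ \varphi(s)\max\{\|W\|_1,\ \|W\|_{1*}/s\}.\tag{5}$$

We first bound $d_r^{**}$ from below. The convex hull of $d_r$ is finite everywhere, hence closed. So $d_r^{**}(X)$ is the infimum of $\mathbb E\|N-Z\|$ over random $Z$ with rank at most $r$ and mean $X$. For such $Z$,
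$$\|N-X\|\le\mathbb E\|N-Z\|,\qquad\mathbb E\|Z-X\|\le2\,\mathbb E\|N-Z\| .$$
Let $P$ and $Q$ project onto the orthogonal complements of the first $r$ left and right singular vectors of $X$. By (1), $\|PXQ\|_{(r)}\le\|Z-X\|_{(r)}$. Therefore
$$\tau_r(X)=\|PXQ\|_{1*}\le\mathbb E\|PZQ\|_{1*}=\mathbb E\|PZQ\|_{(r)}\le2\,\mathbb E\|Z-X\|_{(r)} .$$
Together with (5), this gives
$$\|N-X\|\le d_r^{**}(X),\qquad\tau_r(X)\le\frac{4r}{\varphi(r)}\,d_r^{**}(X).\tag{6}$$

Next apply Lemma 4 with $s$ in place of $r$. Then $X_1\in\theta B_s$ with $\theta:=a\tau_r(X)/s$. Proposition 2 gives a random $Y\in\mathcal H$ with mean $X_1$, rank at most $C_1s$ and $\|Y\|_1\le3\theta$. The matrix $M:=X_0+Y$ has mean $X$ and rank at most $(8\cdot10^4\alpha+C_1)s$. By (5),
$$\|N-M\|\le\|N-X\|+\|Y\|+\|X_1\|\le\|N-X\|+(3C_1+1)\,\theta\,\varphi(s).$$
The claim follows from (6) and Jensen's inequality. ∎

## 4. Examples

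All examples are scalar and square, that is, $p=q=\alpha=1$.

### 4.1. The order of the rank

Let $\psi=0$ and let $N\in\mathcal H$ have rank $r$. The relaxed value is zero, so Corollary 1 requires $k\ge r$.

Next let $\ell\le n$ and impose $h_0=\dots=h_{\ell-2}=0$ and $h_{\ell-1}=1$. Every feasible matrix has an invertible leading $\ell\times\ell$ submatrix, so $k\ge\ell$ is required. Hence the order $r+\ell$ in Theorem 1 cannot be improved.

### 4.2. The duality gap at equal rank

One might prefer to keep the rank and lose a constant factor in the cost. This is impossible.

**Proposition 3.** *There is $c>0$ such that for every large even $n$ and $r=n-2$, some $N\in\mathcal H$ of rank greater than $r$ satisfies*
$$\min\,(f_r+\chi_{\mathcal H})\ \ge\ \frac{c\,n^{1/3}}{\log n}\,\min\,(f_r^{**}+\chi_{\mathcal H}).$$

*Proof.* We work with Toeplitz matrices. Let $u,w,x$ be the normalizations of the vectors $(1)_i$, $((-1)^i)_i$ and $(i-\frac{n-1}2)_i$. Then $u\perp w$, $u\perp x$ and $x^Tw=-\epsilon$, where $\epsilon:=\sqrt{3/(n^2-1)}$. With $t:=n^{-2/3}$, define the Toeplitz matrices
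$$T:=I-uu^T-ww^T,\qquad N:=T+t(xu^T-ux^T)-t^2uu^T .$$
Direct calculation gives $Nw=t\epsilon u$ and $N(u-tx)=-t\epsilon w$. The Gram matrix of $w$ and $u-tx$ tends to the identity, so $\tau_r(N)=O(t/n)$. By Lemma 1, the relaxed value is at most $f_r^{**}(N)=O(t/n)$.

Let $Z$ be the cyclic shift and $\Gamma(W):=ZW-WZ$. If $W=(\omega_{i-j})$ is Toeplitz, then $\Gamma(W)$ is supported in one row and one column, and
$$\sum_{i,j}|\Gamma(W)_{ij}|\le2\sum_{|k|<n}|\omega_k|\le2\Big(\sum_{|k|<n}\frac1{n-|k|}\Big)^{1/2}\|W\|_F=O(\sqrt{\log n})\,\|W\|_F.\tag{7}$$
Since $Z^Tu=u$ and $Zw=-w$, we have $\Gamma(T)=0$ and $u^T\Gamma(N)w=2t\epsilon\ge3t/n$.

Let $M$ be a nearest Toeplitz matrix to $N$ of rank at most $r$. As $T$ is feasible, $\|M-T\|_F=O(t)$. Every unit vector $v\in\ker M$ therefore has $|Tv|=O(t)$, where $|\cdot|$ is the Euclidean norm. So $I-T$ maps $\ker M$ injectively into $\operatorname{span}\{u,w\}$, and hence onto it. The same holds for $M^T$. Thus there are $\xi,\eta$ of length $O(t)$ with
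$$M(w+\xi)=0,\qquad(u+\eta)^TM=0 .$$
This implies $(u+\eta)^T\Gamma(M)(w+\xi)=0$. The entries of $u$ and $w$ have modulus $n^{-1/2}$. Expanding, and applying (7) to $M-T$, gives
$$|u^T\Gamma(M)w|=O\big(t^2\sqrt{(\log n)/n}+t^3\big)=o(t/n).$$
For large $n$, another application of (7) yields
$$2t/n\le|u^T\Gamma(N-M)w|=O(\sqrt{\log n}/n)\,\|N-M\|_F .$$
Hence $\|N-M\|_F^2\ge c't^2/\log n$ with an absolute $c'>0$. The claim follows because $tn=n^{1/3}$. ∎

### 4.3. The SVD bound cannot replace the relaxation

Let $n=3\cdot2^{J-1}$. Let $N\in\mathcal H$ have $h_k=1$ for $k=3\cdot2^l-1$, $0\le l<J$, and $h_k=0$ otherwise. The first column shows that $\sigma_1^2(N)\ge J$. So the squared rank-one SVD error is at most $\|N\|_F^2-J$.

On the $l$-th non-zero antidiagonal, keep the entries with row index in $[2^l,2^{l+1})$ and multiply them by $3$. Set all other entries to zero. The resulting matrix $W$ has $\|W\|_1=3$ and the same antidiagonal sums as $N$. For $M\in\mathcal H$ of rank at most $k$,
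$$\|N-M\|_F^2=\|N\|_F^2-2\langle W,M\rangle+\|M\|_F^2\ge\|N\|_F^2-9k .$$
Matching the rank-one SVD error thus needs $k\ge J/9$, which grows like $\log n$. By Corollary 1, the rank-one relaxation is matched at a rank independent of $n$.

## 5. Discussion and future developments

For block Hankel and Toeplitz constraints of bounded aspect ratio, the $r*$ formula describes the envelope of the constrained problem up to a constant factor in the rank. This gives a guarantee in the cases where the optimality certificate of [12] fails.

The constant $10^6$ is far too large for numerical use, and we have not determined the best dependence on $\alpha$. General convex constraints, such as element-wise non-negativity, are not covered. On the other hand, the arguments of Section 3 apply to every subspace that satisfies analogues of Lemmas 2 and 3. It would be useful to know which other structures do.

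## Appendix A.

The proof of Lemma 2 uses invariant subspaces of indefinite forms. This method goes back to Pontryagin and Krein. Treil and Volberg [21] applied it to infinite Hankel operators.

### A.1. Invariant subspaces

**Lemma A.1.** *Let $K$ be real, symmetric and invertible, with at most $j$ negative eigenvalues. Write $[v,v']:=v^TKv'$. Every injective linear map that is defined on a subspace and preserves $[\cdot,\cdot]$ extends to a matrix $U$ with $U^TKU=K$. Moreover, there is a subspace $\mathcal W$ of codimension at most $j$ with $U\mathcal W=\mathcal W$ and $[v,v]\ge0$ on $\mathcal W$.*

*Proof.* The first statement is Witt's extension theorem [3, Chapter III]. For the second, choose coordinates in which $K=\operatorname{diag}(I,-I)$. The non-negative subspaces of maximal dimension are the graphs of the contractions $G$. The matrix $U$ acts on them by the continuous map
$$G\mapsto(U_{21}+U_{22}G)(U_{11}+U_{12}G)^{-1}.$$
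Brouwer's theorem gives a fixed point. ∎

A *behavior* is a finite-dimensional space $\mathcal X$ of vector-valued sequences on $\mathbb Z$ that is invariant under all shifts. For finitely supported $x$, we write $x\perp\mathcal X$ if $\sum_ix_i^T\xi_i=0$ for all $\xi\in\mathcal X$.

With $U,\mathcal W$ as above and any matrix $V$ of suitable size,
$$\sum_iU^iVx_i\in\mathcal W\iff x\perp\big\{(V^T(U^i)^T\zeta)_{i\in\mathbb Z}:\ \zeta\in\mathcal W^\perp\big\},\tag{8}$$
where $\mathcal W^\perp$ is the Euclidean complement. Since $U^T\mathcal W^\perp=\mathcal W^\perp$, the set on the right is a behavior of dimension at most $j$.

### A.2. A lifting lemma

**Lemma A.2.** *Let $\hat T$ be a doubly infinite block Toeplitz matrix, and let $\mathcal X,\mathcal Y$ be behaviors. Suppose that $|x^T\hat Ty|\le\beta|x||y|$ for all $x\perp\mathcal X$ and $y\perp\mathcal Y$ supported in $[0,3m)$. Then the section of $\hat T$ on $[0,m)^2$ is the sum of two block Toeplitz matrices, one of spectral norm at most $5\beta$ and one of rank at most $\dim\mathcal X+\dim\mathcal Y$.*

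*Proof.* Let $\hat T_c$ be the section on $[0,c)^2$. Let $P_c$ and $Q_c$ be the orthogonal projections onto the restrictions of $\mathcal X$ and $\mathcal Y$ to $[0,c)$. Let $\mathcal N_c$ be the space of all matrices $P_cW+W'Q_c$. Its elements have rank at most $\dim\mathcal X+\dim\mathcal Y$.

By assumption, $E:=(I-P_{3m})\hat T_{3m}(I-Q_{3m})$ satisfies $\|E\|_1\le\beta$. Also $\hat T_{3m}-E\in\mathcal N_{3m}$. For $0\le s\le m$, define $E^s$ on $[0,2m)^2$ by $E^s_{ij}:=E_{i+s,j+s}$. Shift invariance gives $\hat T_{2m}-E^s\in\mathcal N_{2m}$. Hence
$$R:=(E^m-E^0)/m\in\mathcal N_{2m},\qquad\|R\|_1\le2\beta/m .$$
Put $R':=P_{2m}R$ and $R'':=(I-P_{2m})R$. Both have norm at most $2\beta/m$. The columns of $R'$ are restrictions of elements of $\mathcal X$, and the rows of $R''$ are restrictions of elements of $\mathcal Y$.

For $0\le i,j<m$, define
$$F_{ij}:=\frac1m\sum_{s=0}^{m-1}E_{i+s,j+s},\qquad G'_{ij}:=\sum_{s=0}^{m-1-j}R'_{i+s,j+s},\qquad G''_{ij}:=\sum_{s=0}^{m-1-i}R''_{i+s,j+s}.$$
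Passing from $(i,j)$ to $(i+1,j+1)$ changes these blocks by $R_{ij}$, $-R'_{ij}$ and $-R''_{ij}$, respectively. So $T':=F+G'+G''$ is block Toeplitz.

The matrix $G'$ is a sum of $m$ shifted submatrices of $R'$, each with some columns set to zero. Thus $\|G'\|_1\le2\beta$ and $G'\in\mathcal N_m$. The same holds for $G''$, with rows in place of columns. Finally, $\|F\|_1\le\beta$ and $\hat T_m-F\in\mathcal N_m$. Hence $\|T'\|_1\le5\beta$ and $\hat T_m-T'\in\mathcal N_m$. ∎

### A.3. Proof of Lemma 2

Let $T$ be the block Toeplitz matrix obtained by reversing the block columns of $X$. Choose $\gamma>\sigma_{j+1}(T)$ different from all singular values. Then
$$K:=\begin{pmatrix}\gamma I&T\\T^T&\gamma I\end{pmatrix}$$
is invertible and has at most $j$ negative eigenvalues. Consider the pairs $(x,y)$ with $x_{n-1}=0$ and $y_{m-1}=0$. Shifting both components by one block preserves the form of $K$ on these pairs. Take $U$ and $\mathcal W$ from Lemma A.1.

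Let $V_1$ and $V_2$ embed $\mathbb R^p$ and $\mathbb R^q$ as the blocks $x_0$ and $y_0$. For finitely supported sequences, put
$$Ax:=\sum_iU^iV_1x_i,\qquad By:=\sum_iU^iV_2y_i .$$
Then $Ax=(x,0)$ for $x$ supported in $[0,n)$, and $By=(0,y)$ for $y$ supported in $[0,m)$. Since $U$ preserves the form, $x^T\hat Ty:=[Ax,By]$ defines a doubly infinite block Toeplitz extension of $T$. Furthermore, $[Ax,Ax]=\gamma|x|^2$ whenever $x$ is supported in an interval of length $n$.

Split $[0,3m)$ into at most $3\alpha$ intervals of length at most $n$, and write $x=\sum_lx^l$ accordingly. The conditions $Ax^l\in\mathcal W$ define a subspace of codimension at most $3\alpha j$. As $[v,v]^{1/2}$ is a seminorm on $\mathcal W$, we have on this subspace
$$[Ax,Ax]\le\gamma\Big(\sum_l|x^l|\Big)^2\le3\alpha\gamma|x|^2 .$$
For $\gamma'>\gamma$, the form $3\alpha\gamma'|x|^2-[Ax,Ax]$ on $[0,3m)$ therefore has at most $3\alpha j$ negative eigenvalues. Its matrix is block Toeplitz, and invertible for all but finitely many $\gamma'$.

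Apply Lemma A.1 to this form and the block shift. By (8), there is a behavior $\mathcal X_1$ of dimension at most $3\alpha j$ such that the form is non-negative for $x\perp\mathcal X_1$. Again by (8), the condition $Ax\in\mathcal W$ reads $x\perp\mathcal X_0$ for a behavior with $\dim\mathcal X_0\le j$. Set $\mathcal X:=\mathcal X_0+\mathcal X_1$.

The same argument for $B$ needs three intervals of length $m$. It gives a behavior $\mathcal Y$ of dimension at most $4j$. For $x\perp\mathcal X$ and $y\perp\mathcal Y$ supported in $[0,3m)$, Cauchy–Schwarz on $\mathcal W$ yields
$$|x^T\hat Ty|\le[Ax,Ax]^{1/2}[By,By]^{1/2}\le3\sqrt\alpha\,\gamma'|x||y| .$$
Apply Lemma A.2 and keep the first $n$ block rows. This gives a block Toeplitz approximation of $T$ with rank at most $(3\alpha+5)j\le8\alpha j$ and error at most $15\sqrt\alpha\,\gamma'$. Finally, let $\gamma,\gamma'\downarrow\sigma_{j+1}(T)$ and pass to a convergent subsequence. ∎

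### A.4. Proof of Lemma 3

For a block matrix $Y$, let $\mathcal S(Y)\in\mathcal H$ have the symbol $\sum_{i+j=k}Y_{ij}$. We claim that
$$\|\mathcal S(Y)\|_{\mathcal A}\le\sqrt{nm}\,\|Y\|_{1*},\tag{9}$$
$$\|\mathcal S(Y)\|_{\mathcal A}\le e\mu\,\|Y\|_{1*}\quad\text{if $Y$ is supported in }[0,\mu)^2.\tag{10}$$

By the SVD, it suffices to treat $Y=uv^T$. Put $u(z):=\sum u_iz^{-i}$ and $v(z):=\sum v_jz^{-j}$. Let $z=\rho\zeta$, where $\rho>0$ and $\zeta$ is a uniformly random $(n+m)$-th root of unity. Then $\mathcal S(Y)$ is the mean of the complex Hankel matrices with blocks $z^{i+j}u(z)v(z)^T$. These have rank at most one, so their real parts have rank at most two. Cauchy–Schwarz and Parseval give
$$\|\mathcal S(Y)\|_{\mathcal A}^2\le\sum_{i<n}\rho^{2i}\ \sum_{j<m}\rho^{2j}\ \sum_i\rho^{-2i}|u_i|^2\ \sum_j\rho^{-2j}|v_j|^2 .$$
The choice $\rho=1$ proves (9). The choice $\rho^2=\mu/(\mu+1)$ proves (10), because $(\mu+1)(1+1/\mu)^{\mu-1}\le e\mu$.

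If $n=1$, the lemma is (9). So let $n\ge2$, and let $\lambda\in\{1,2,4,\dots\}$ satisfy $n/3\le\lambda<2n/3$. For a power series $\phi$, let $\phi\star X\in\mathcal H$ have the symbol $\phi_kh_k$. Put $D_s:=1+z+\dots+z^{s-1}$. Let $X[I,J]$ denote $X$ with all blocks outside $I\times J$ set to zero. If $I=[b,b+s)$ and $J=[b',b'+s')$, then
$$(z^{b+b'}D_sD_{s'})\star X=\mathcal S(X[I,J]).\tag{11}$$

The series $R_s:=z^sD_s/(s(1-z))$ has the coefficients $\min\{1,(k-s+1)_+/s\}$. It satisfies $R_s-R_{2s}=(z^s+z^{2s}/2)D_s^2/s$. Hence
$$\phi:=\frac1{1-z}-R_\lambda=1+\sum_{s=1,2,4,\dots;\ s<\lambda}\Big(\frac{z^sD_s^2}s+\frac{z^{2s}D_s^2}{2s}\Big).$$
With $\lambda':=n+m-3\lambda>0$, we obtain
$$X=\phi\star X+\frac{z^\lambda D_\lambda D_{\lambda'}}\lambda\star X+(z^{\lambda'}R_\lambda)\star X.\tag{12}$$

For the middle term, choose integers $0\le b\le n-\lambda$ and $0\le b'\le m-\lambda'=3\lambda-n$ with $b+b'=\lambda$. This is possible since the two upper bounds are non-negative and sum to $2\lambda$. By (9) and (11), the term has gauge at most $\sqrt{nm}\,\|X\|_{1*}/\lambda\le3\sqrt\alpha\,\|X\|_{1*}$.

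For the first term we use (10), (11) and the pinching inequality $\sum_l\|X[I_l,I_l]\|_{1*}\le\|X\|_{1*}$ for disjoint sets $I_l$.

- The summands $1$ and $z^{2s}D_s^2/(2s)$ correspond to the disjoint sets $\{0\}$ and $[s,2s)$. Together they contribute at most $e\|X\|_{1*}$.
- The summands $z^sD_s^2/s$ with $s\ge2$ correspond to the sets $[s/2,3s/2)$, which form two families of disjoint sets. They contribute at most $3e\|X\|_{1*}$.
- The summand $z$ contributes at most $\sqrt2\,\|h_1\|_{1*}\le\sqrt2\,\|X\|_{1*}$, by an SVD of $h_1$.

For $0\le k\le n+m-2$, the $k$-th coefficient of $z^{\lambda'}R_\lambda$ equals $\phi_{n+m-2-k}$. Reversing block rows and columns thus bounds the last term of (12) in the same way as the first. In total,
$$\|X\|_{\mathcal A}\le(8e+2\sqrt2+3\sqrt\alpha)\|X\|_{1*}\le28\sqrt\alpha\,\|X\|_{1*}.\qquad∎$$

## References

[1] V. M. Adamyan, D. Z. Arov, and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR-Sb., 15 (1971).

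[2] F. Andersson, M. Carlsson, and C. Olsson, *Convex envelopes for fixed rank approximation*, arXiv:1608.07731.

[3] E. Artin, *Geometric Algebra*, Interscience, 1957.

[4] N. Bansal, *On a generalization of iterated and randomized rounding*, STOC, 2019.

[5] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger, *Optimal Kronecker-sum approximation of real time recurrent learning*, ICML, 2019.

[6] D. Bertsimas, R. Cory-Wright, and J. Pauphilet, *A new perspective on low-rank optimization*, arXiv:2105.05947.

[7] D. Cifuentes, *A convex relaxation to compute the nearest structured rank deficient matrix*, arXiv:1904.09661.

[8] R. R. Coifman and R. Rochberg, *Representation theorems for holomorphic and harmonic functions in $L^p$*, Astérisque, 77 (1980).

[9] R. Cory-Wright and J. Pauphilet, *Compact lifted relaxations for low-rank optimization*, arXiv:2603.20228.

[10] J.-C. Deville and Y. Tillé, *Efficient balanced sampling: the cube method*, Biometrika, 91 (2004).

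[11] C. Grussler and P. Giselsson, *Low-rank inducing norms with optimality interpretations*, arXiv:1612.03186.

[12] C. Grussler, A. Rantzer, and P. Giselsson, *Low-rank optimization with convex constraints*, arXiv:1606.01793.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 2013.

[14] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth, *Toeplitz low-rank approximation with sublinear query complexity*, arXiv:2211.11328.

[15] M. Kapralov, C. Musco, and K. Sheth, *Sublinear time low-rank approximation of Hankel matrices*, arXiv:2511.21418.

[16] Y. Li and W. Xie, *On the partial convexification for low-rank spectral optimization: rank bounds and algorithms*, arXiv:2305.07638.

[17] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[18] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–1981.

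[19] R. Rochberg, *Toeplitz and Hankel operators on the Paley–Wiener space*, Integral Equations Operator Theory, 10 (1987).

[20] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht, *Linear system identification via atomic norm regularization*, arXiv:1204.0590.

[21] S. Treil and A. Volberg, *A fixed point approach to Nehari's problem and its applications*, Oper. Theory Adv. Appl., 71 (1994).
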